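# Provable Benefits of Transferring More than the Representation in Reinforcement Learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** In representational transfer, an agent pre-trains on $K$ low-rank MDPs that share a $d$-dimensional feature map, and then plays $T$ episodes in a target task. The usual benchmark is an oracle that knows the true features, whose minimax regret is of order $d\sqrt T$. We show that this benchmark can be beaten under the point-wise linear span model of Agarwal et al. (2023). For large $T$, the minimax regret after pre-training is $\sqrt{d\min\{K,d\}\,T}$, up to logarithms and a polynomial in the horizon. This holds although the target has $K$ unknown coefficients for every state, and although its value functions can fill all $d$ dimensions even when $K=1$. The algorithm keeps the source embeddings that pre-training normally discards, and uses each observed next state to denoise its own regression sample. The lower bound holds even if the sources are known exactly.

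## 1 Introduction

Theoretical work on transfer in reinforcement learning (RL) mostly follows one plan: learn features in the source tasks, freeze them, and run a linear RL method in the target. Agarwal et al. (2023) carry out this plan for low-rank MDPs under a flexible notion of relatedness, the *point-wise linear span*:

$$P^\star_{\rm target}(s'\mid s,a)=\sum_{k=1}^K\alpha_k(s')\,P^\star_k(s'\mid s,a).$$

They compare their regret with that of a learner who is given the ground-truth features, which they regard as the strongest benchmark available. However, their pre-training also estimates the next-state embedding of every source, and these estimates are never used. This suggests a question:

> *Can the source tasks be worth more than the true representation, and by how much?*

If the coefficients $\alpha_k$ are constants, the answer is clear, because only $K$ numbers remain to be learned. State-dependent coefficients leave $K$ unknowns per state, and the learner may never see a state twice. They need not shrink the class of value functions either (Example 1). We show that the sources help nonetheless. Our **main contributions** are as follows.

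- **Beating the feature oracle:** With the same assumptions and pre-training procedure, our algorithm SpanTransfer has regret $\widetilde O(H^{3.5}\sqrt{dKT})$ plus a term polylogarithmic in $T$. The bound does not depend on the numbers of states and actions. The size of the span coefficients enters the leading term only through logarithms.
- **A matching lower bound:** For $K\le d$, every learner has regret $\Omega(\sqrt{dKT})$, even with exact knowledge of the sources.
- **Better features do not suffice:** There is a problem with one known source on which learning from next-state values alone costs $\Omega(d\sqrt T)$, whatever features are used. Our leading term on it is $\widetilde O(\sqrt{dT})$.

The main tool may be useful elsewhere. It bounds the squared Gaussian width of an action set by $\widetilde O(K)$ times the information in one transition (Lemma 1). For least squares, the corresponding factor can be $d$.

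### 1.1 Related Work

| Relation to the sources | Used in the target | Regret | Reference |
|---|---|---|---|
| Shared features only | True features | $\widetilde\Theta(d\sqrt T)$ | Zhou et al. (2021); He et al. (2023) |
| Point-wise span | Learned features | $\widetilde O(\bar\alpha d^{1.5}\sqrt T)$ | Agarwal et al. (2023) |
| Point-wise span | Learned features and embeddings | $\widetilde\Theta(\sqrt{dKT})$ | Theorems 1 and 3 |
| Constant coefficients | True source kernels | $\widetilde\Theta(K\sqrt T)$ | Ayoub et al. (2020); Zhou et al. (2021) |

*Table 1: Leading terms for $K\le d$, with horizon factors omitted.*

**Transfer in low-rank MDPs.** The closest work is Agarwal et al. (2023), whose model and pre-training guarantee we use. Cheng et al. (2022) assume constant coefficients. Bose et al. (2024) study the point-wise span offline. Sam et al. (2024) treat several Tucker-rank structures and prove lower bounds on the source sample complexity. All of them run a linear method on the transferred features, so in the low-rank model their target guarantees do not improve on the feature oracle.

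**Causal bandits and mediator feedback.** With one source and one decision, our problem resembles a bandit in which each action induces a known distribution over observed outcomes. Eldowa et al. (2024) bound the regret by a capacity of these distributions, and Liu et al. (2024) by their rank. Both bounds involve the logarithm of the number of actions. In our setting the outcome distributions are unknown, since each next state comes only with a $K$-dimensional subspace. The learner must also explore over many steps.

**Techniques.** Gaussian-width confidence bounds are taken from Katz-Samuels et al. (2020) and Wagenmaker et al. (2021). Lemma 1 is in the spirit of the information ratio of Russo and Van Roy (2016). Action elimination in MDPs goes back to Even-Dar et al. (2006). Our search subroutine is a variance-sensitive form of OLIVE (Jiang et al., 2017). Guarantees of its type are known for exact linear MDPs (Wagenmaker et al., 2022), and we include a proof because our features are only accurate on average.

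## 2 Preliminaries

All tasks are episodic MDPs with steps $h=0,\dots,H-1$, a finite but arbitrarily large state space $\mathcal S$, and $A$ actions. The initial distribution $d_0$ and the target rewards $r_h(s,a)\in[0,1]$ are known. We write $P_h$ for the target kernel and $\mathbb E_\pi$ for expectation in the target under policy $\pi$. The regret is $\sum_{t\le T}(V^\star-V^{\pi^t})$. For $\mu:\mathcal S\to\mathbb R^d$ and $V:\mathcal S\to\mathbb R$, let $\mu V=\sum_{s'}\mu(s')V(s')$.

The next three assumptions collect those of Agarwal et al. (2023).

**Assumption 1 (Shared features).** For each $k\in[K]\cup\{\mathrm{target}\}$, we have $P^\star_{k;h}(s'\mid s,a)=\phi^\star_h(s,a)^\top\mu^\star_{k;h}(s')$. Here $\|\phi^\star_h\|_2\le1$, and $\|\mu^\star_{k;h}g\|_2\le\sqrt d$ for all $g:\mathcal S\to[0,1]$.

**Assumption 2 (Point-wise linear span).** There are unknown real coefficients with $\mu^\star_{\mathrm{target};h}(s')=\sum_k\alpha_{k;h}(s')\mu^\star_{k;h}(s')$. They satisfy $\sum_k\max_{s'}|\alpha_{k;h}(s')|\le\bar\alpha$ for a known $\bar\alpha\ge1$.

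**Assumption 3 (Learnable sources).** The learner has generative access to the sources. In each source and at each step, some policy has feature second moment at least $\psi I$. There are known finite classes $\Phi\ni\phi^\star_h$ and $\Upsilon_k\ni\mu^\star_{k;h}$ whose members obey the norm bounds of Assumption 1.

Our deployment phase needs only the following object.

**Definition 1 (Subspace model).** A *$(K,B,\epsilon)$-subspace model* consists of features $\phi_h(s,a)\in\mathbb R^d$ of norm at most 1 and subspaces $E_h(s')\subseteq\mathbb R^d$ of dimension at most $K$, with the following property. There are unknown vectors $\mu_h(s')\in E_h(s')$ such that $\|\mu_hV\|_2\le B\|V\|_\infty$ for all $V$, and

$$\sup_\pi\mathbb E_\pi\,\xi_h(s_h)\le\epsilon,\qquad\text{where }\ \xi_h(s)=\max_a\|P_h(\cdot\mid s,a)-\phi_h(s,a)^\top\mu_h(\cdot)\|_1 .$$

We take $B\ge1$, so $\xi_h\le2B$. When working with a subspace model we also take $1\le K\le d$, replacing $K$ by $\min\{K,d\}$ if needed.

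**Example 1 (One source, $d$ dimensions).** Let $k=d-1$, let the actions be $a\in\{\pm1\}^k$, and let the next states be $(l,b,y)\in[k]\times\{\pm1\}^2$. For an unknown $\vartheta\in[-1,1]^k$, set

$$P^\star_1(l,b,y\mid a)=\frac{1+ba_l}{4k},\qquad \alpha_1(l,b,y)=1+\vartheta_l\,b\,y .$$

The next state pays $(1+y)/2$. The target value of $a$ is then $\frac12+\vartheta^\top a/(2k)$, so these value functions span all $d$ dimensions. However, the next state also reveals which coordinate $l$ produced the reward. We will show that a gain of this kind is always available under Assumption 2.

## 3 Transfer with Source Subspaces

### 3.1 The Algorithm

The algorithm maintains nonempty sets $\mathcal A_h(s)$ of *allowed* actions. A policy is allowed if it uses only these actions. We first describe what is done at a single state $s$, dropping the index $h$.

**Choosing an action.** Given a matrix $\Lambda\succ0$, draw $Z\sim N(0,\Lambda^{-1})$. Let $a(Z)$ maximize $|\phi(s,a)^\top Z|$ over $\mathcal A(s)$, with ties broken by a fixed rule. Let $\rho$ be the law of $a(Z)$, and define the *width*

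$$b_\Lambda(s)=\mathbb E\max_{a\in\mathcal A(s)}|\phi(s,a)^\top Z| .$$

**Coordinates.** The functions $\phi(s,\cdot)^\top u$, for $u\in\mathbb R^d$, form a subspace of $L_1(\rho)$ of some dimension $m\le d$. Choose an Auerbach basis $f=(f_1,\dots,f_m)$ of it (Appendix A), and put $\|x\|_\rho=\mathbb E_{a\sim\rho}|f(a)^\top x|$ for $x\in\mathbb R^m$. Then each standard basis vector has $\|e_i\|_\rho=1$, and $\|x\|_\infty\le\|x\|_\rho$.

Define $C\in\mathbb R^{m\times d}$ by $\phi(s,a)^\top u=f(a)^\top Cu$ on the support of $\rho$. Note that $\|Cu\|_\infty\le\|u\|_2$. If $m=0$, the width and all updates below are zero.

**Projecting a sample.** For each $s'$, the Kadec–Snobar theorem gives a linear projection $\Pi_{s'}$ of $L_1(\rho)$ onto $\{\phi(s,\cdot)^\top u:u\in E(s')\}$ with norm at most $\sqrt K$. Let $v(a,s')\in\mathbb R^m$ be the coordinates of $\Pi_{s'}(\mathbf 1_a/\rho(a))$. Then

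$$\|v(a,s')\|_\rho\le\sqrt K,\qquad \sum_a\rho(a)\,\big(\phi(s,a)^\top u\big)\,v(a,s')=Cu\quad\text{for all }u\in E(s').\tag{1}$$

The first claim holds because $\mathbf 1_a/\rho(a)$ has norm 1. The second holds because $\Pi_{s'}$ is linear and fixes $\phi(s,\cdot)^\top u$.

Taking $u=\mu(s')$ shows that, when the model is exact, $v(a,s')V(s')$ is an unbiased estimate of $C\mu V$. The regularized second moment of $v$ is

$$\Gamma=\tfrac Kd I+\mathbb E_{a\sim\rho,\ s'\sim P(\cdot|s,a)}\big[v(a,s')v(a,s')^\top\big].$$

Algorithm 1 estimates $\Gamma$ and pools these samples by inverse variance. It calls a routine Search (Appendix C) to reach states of large width. The parameters $J,u_0,p_0,\eta_n,\beta_0$ are given in Appendix A.

---

**Algorithm 1: Collect$(h,n)$**

Set $\Lambda=B^{-2}I$. Repeat the following *phase*, stopping as soon as $n$ main episodes have been played in total.

1. Set $\bar\Lambda=\Lambda$ and $\pi=\text{Search}(h,\min\{1,b_{\bar\Lambda}\},\eta_n)$. Each episode below follows $\pi$, except that it draws $a\sim\rho$ at step $h$. The objects $\rho,C,v$ of a state are built from $\bar\Lambda$.
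2. *Calibration.* Play $\lfloor n/J\rfloor$ episodes, and record their features $\phi_i$ and next states $s_i'$ at step $h$. Let $G=I+\sum_i\phi_i\phi_i^\top$. For any state $s$, define
$$u(s)^2=\mathbb E_{a\sim\rho}\|\phi(s,a)\|^2_{G^{-1}},\qquad \widehat\Gamma=\tfrac{2K}dI+\mathbb E_{a\sim\rho}\sum_i\big(\phi(s,a)^\top G^{-1}\phi_i\big)\,v(a,s_i')v(a,s_i')^\top .$$
3. *Main episodes.* In main episode $t$, observe $(s_t,a_t,s'_t)$ at step $h$. If $u(s_t)>u_0$ or $\widehat\Gamma_t\not\succeq\frac KdI$, set $\omega_t,\tau_t,M_t,z_t$ to zero. Otherwise set
$$M_t=C_t^\top\widehat\Gamma_t^{-1}C_t,\qquad \tau_t=\operatorname{tr}(\bar\Lambda^{-1}M_t),\qquad \omega_t=\min\{1,d^{-4}/\tau_t\},\qquad z_t=\omega_tC_t^\top\widehat\Gamma_t^{-1}v_t .$$
Add $\omega_tM_t$ to $\Lambda$. End the phase once its terms $\omega_t\tau_t$ sum to at least 1.

Play any allowed policy until exactly $3n$ episodes have been used. Return $\Lambda$ and the map $\hat w(V)=\Lambda^{-1}\sum_tz_t(a_t,s'_t)V(s'_t)$.

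---

**Algorithm 2: SpanTransfer**

*Pre-training phase.* Run the pre-training of Agarwal et al. (2023), which outputs maximum likelihood estimates $\hat\phi_h$ and $\hat\mu_{k;h}$. Set $\phi_h=\hat\phi_h$ and $E_h(s')=\operatorname{span}\{\hat\mu_{k;h}(s'):k\in[K]\}$.

*Deployment phase.* Allow all actions. For $n=p_0,2p_0,4p_0,\dots$, run the following *epoch*, stopping after $T$ episodes in total.

1. For each $h$, let $(\Lambda_h,\hat w_h)=\text{Collect}(h,n)$ and $\beta_h(s)=\beta_0\,b_{\Lambda_h}(s)$.
2. Set $V_H^\pm=0$. For $h=H-1,\dots,0$, with $\mathrm{cl}$ denoting clipping to $[0,H]$, compute
$$Q_h^\pm(s,a)=\mathrm{cl}\big(r_h(s,a)+\phi_h(s,a)^\top\hat w_h(V^\pm_{h+1})\pm\beta_h(s)\big),\qquad V^\pm_h(s)=\max_{a\in\mathcal A_h(s)}Q^\pm_h(s,a).$$
3. In each $\mathcal A_h(s)$, keep one maximizer of $Q_h^-(s,\cdot)$ and every action with $Q_h^+(s,a)\ge V_h^-(s)$.

---

### 3.2 Main Result

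**Theorem 1 (Regret after pre-training).** *Suppose Assumptions 1–3 hold, and let $\delta\in(0,1)$. SpanTransfer makes $\mathrm{poly}(A,d,H,K,\bar\alpha,\psi^{-1},T,\delta^{-1},\log|\Phi|,\max_k\log|\Upsilon_k|)$ source queries. With probability at least $1-\delta$, its regret in the target is*

$$\widetilde O\Big(H^{3.5}\sqrt{d\min\{K,d\}\,T}\Big)+\mathrm{poly}\big(d,H,\bar\alpha,\log(T/\delta)\big).$$

*Here $\widetilde O$ hides logarithms of $d,H,\bar\alpha,T$ and $1/\delta$ only.*

For fixed $H$ and $K\le d$, the leading term improves on the feature oracle by a factor $\sqrt{d/K}$, and on the bound of Agarwal et al. by a factor $\bar\alpha d/\sqrt K$.

The result is statistical, and we do not claim computational efficiency. The horizon dependence is worse than the $H^{1.5}$ of He et al. (2023). Our source budget grows as $T^2$, whereas that of Agarwal et al. grows as $T$.

### 3.3 Proof Sketch

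We import one result about pre-training. It combines the "source task exploration" and "target model error" lemmas of Agarwal et al. (2023), with $\tilde\mu_h$ as constructed in the proof of the latter.

**Fact 1.** *Under Assumptions 1–3, for any $\epsilon,\delta\in(0,1)$, their pre-training makes $\mathrm{poly}(A,d,H,K,\bar\alpha,\psi^{-1},\epsilon^{-1},\log(|\Phi|\max_k|\Upsilon_k|/\delta))$ queries and returns $\hat\phi_h\in\Phi$ and $\hat\mu_{k;h}\in\Upsilon_k$. With probability at least $1-\delta$, the embedding $\tilde\mu_h(s')=\sum_k\alpha_{k;h}(s')\hat\mu_{k;h}(s')$ satisfies, for all $h$,*

$$\sup_\pi\mathbb E_\pi\|P_h(\cdot\mid s_h,a_h)-\hat\phi_h(s_h,a_h)^\top\tilde\mu_h(\cdot)\|_1\le\epsilon .$$

Pre-training therefore yields a subspace model, and it remains to analyze deployment. The key step shows that a state of large width gives an informative sample.

**Lemma 1 (Width versus information).** *For every state and every $\Lambda\succ0$,*

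$$b_\Lambda(s)^2\le16K\log(48d^2)\,\operatorname{tr}\big(\Lambda^{-1}C^\top\Gamma^{-1}C\big).$$

Two choices work together here. The projection controls the norm of each sample in $L_1(\rho)$, and $\rho$ is the law of the action that attains the width.

The trace in Lemma 1 governs the growth of $\log\det\Lambda$, which is $\widetilde O(d)$ in total. This gives the next lemma. The abbreviation w.h.p. is defined in Appendix A.

**Lemma 2 (Small widths).** *W.h.p., the output of Collect$(h,n)$ satisfies, for all allowed $\pi$,*

$$\mathbb E_\pi\min\{1,b_\Lambda(s_h)\}\le\eta_n=\widetilde O\big(\sqrt{dK/n}\big)+p_0/n .$$

No decision in Collect depends on the pairs $(a_t,s'_t)$. The estimation error is therefore a sum of conditionally independent vectors, which we compare with a Gaussian. Call $s$ *accurate for $V$* if

$$\max_{a\in\mathcal A_h(s)}\big|\phi_h(s,a)^\top(\hat w(V)-\mu_hV)\big|\le\beta_0\,b_\Lambda(s).$$

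**Lemma 3 (Confidence).** *Let $V:\mathcal S\to[0,H]$ be independent of the call to Collect$(h,n)$. W.h.p., under every policy, $s_h$ is accurate for $V$ with probability at least $1-1/T$.*

Finally, each call uses its own episodes, so no union bound over value functions is needed. Action elimination then turns small widths into small regret.

**Theorem 2 (Deployment).** *Suppose the target has rank at most $d$, and a $(K,B,\epsilon)$-subspace model is given with $\epsilon\le\delta/(4d^2HT)$. Let $\iota=\log(3dHBT/\delta)$. With probability at least $1-\delta$, the deployment phase has regret $O(H^{3.5}\iota^2\sqrt{dKT})+\mathrm{poly}(d,H,B,\iota)$.*

## 4 Limits of Transfer under the Point-wise Linear Span

The dependence of Theorem 1 on $d$, $K$ and $T$ cannot be improved by any amount of pre-training.

**Theorem 3 (Lower bound).** *Let $K$ divide $d$, with $d$ even if $K=1$, and let $T\ge dK$. There are $K$ fixed sources and a family of targets that satisfy Assumptions 1–3 with $H=2$, $\bar\alpha=2$ and $\psi=1/(2d)$, and have the following property. Every learner, even one that knows the sources and $\phi^\star$, has expected regret $\Omega(\sqrt{dKT})$ on some target in the family.*

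The construction has about $d/K$ contexts. Because the coefficients may depend on the next state, each context can hide its own linear bandit of dimension about $K$. For $K>d$, duplicating sources gives $\Omega(d\sqrt T)$.

The next result shows that the learner must use the identity of the next state, and not only its value.

**Theorem 4 (Failure of value regression).** *Let $d\ge2$ and $T\ge d^2$. There is a family as in Theorem 3 with $K=1$ that has the following property. Any learner that uses past episodes only through their first actions and their values $V^\star_1(s_1)$ has expected regret $\Omega(d\sqrt T)$ on some target, even if it knows the source.*

This covers regression of next-state values on any state-action features, of any dimension.

Like other lower bounds of this order for linear models, these constructions use large action sets, of size $2^{\Theta(K)}$ and $2^{d-1}$ respectively. This is unavoidable, since one-step linear problems admit regret $\widetilde O(\sqrt{dT\log A})$ (Lattimore and Szepesvári, 2020).

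## 5 Conclusion

Under the point-wise linear span, the sources carry more information than the true representation. For $K\le d$, the optimal regret $\sqrt{dKT}$ is the geometric mean of the rates for linear MDPs and for mixtures with constant coefficients. It remains open to find the optimal dependence on the horizon, to attain this rate efficiently, and to do so with a source budget linear in $T$.

# Appendices

## A Notation and Standard Tools

We write $\lesssim$ for inequality up to an absolute constant. Appendices C and D assume the hypotheses of Theorem 2. We analyze only calls to Collect in completed epochs, so $p_0\le n\le T$.

**Parameters.** Let $p_1=\mathrm{poly}(d,H,B,\iota)$ be as in Lemma 4, and let $c_1,\dots,c_6$ denote sufficiently large absolute constants. Set

$$J=\lceil1+d\log_2(1+Td^2B^2)\rceil\lesssim d\iota,\qquad u_0=\frac1{c_1Bd^2\sqrt\iota},\qquad\beta_0=c_2H\iota,$$

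$$p_0=\big\lceil c_3J(p_1+d\iota/u_0^2)\big\rceil,\qquad\eta_n=c_4\,\iota\sqrt{dK/n}+p_0/n .$$

**Probability.** Let $\mathcal E$ be the event that the sum of $\xi_h(s_h)$ over all steps of all $T$ episodes is at most $1/(2d^2)$. This sum has mean at most $TH\epsilon$, so Markov's inequality gives $\Pr(\mathcal E^c)\le\delta/2$.

A statement holds *w.h.p.* if the probability that $\mathcal E$ holds and the statement fails is at most $e^{-c\iota}$. The absolute constant $c$ can be made as large as we wish by enlarging the other constants. We use $e^{O(\iota)}$ such statements, so all of them and $\mathcal E$ hold together with probability at least $1-\delta$.

**Tools.** For (T1) and (T2), see Wojtaszczyk (1991). For (T3), and for the Hoeffding and Bernstein inequalities, see Boucheron et al. (2013). Fact (T4) is a standard consequence of Freedman's inequality.

- **(T1) Auerbach.** Every finite-dimensional normed space has a basis of unit vectors whose coordinate functionals have norm 1.
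- **(T2) Kadec–Snobar.** Every $K$-dimensional subspace of a normed space is the range of a linear projection of norm at most $\sqrt K$.
- **(T3) Gaussian maxima.** Let $\mathcal T\subset\mathbb R^d$ be finite, $g\sim N(0,I)$, $X=\max_{x\in\mathcal T}|x^\top g|$, $W=\mathbb EX$ and $R=\max_{x\in\mathcal T}\|x\|_2$. Then $R^2\le\frac\pi2W^2$ and $\operatorname{Var}X\le R^2$. Every $r$-separated subset of $\mathcal T$ has log-cardinality $O(W^2/r^2)$, by Sudakov's inequality.
- **(T4) Conditional means.** For an adapted sequence $X_1,\dots,X_n\in[0,1]$, w.h.p. $\sum_t\mathbb E[X_t\mid\text{past}]\le2\sum_tX_t+O(\iota)$.

## B Width versus Information

**Proof of Lemma 1.** We have $\frac KdI=\frac1d\sum_{i\le m}(\sqrt Ke_i)(\sqrt Ke_i)^\top$. Together with (1), this shows that $\Gamma/2$ lies in the convex hull of $\{vv^\top:\|v\|_\rho\le\sqrt K\}$. By Carathéodory's theorem,

$$\Gamma=2\sum_{i\le2d^2}\lambda_iv_iv_i^\top,\qquad\lambda_i\ge0,\qquad\sum_i\lambda_i=1,\qquad\|v_i\|_\rho\le\sqrt K .$$

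Let $Y_i=v_i^\top\Gamma^{-1}CZ$, a centered Gaussian with some variance $\sigma_i^2$. Then

$$CZ=2\sum_i\lambda_iv_iY_i,\qquad 2\sum_i\lambda_i\sigma_i^2=\operatorname{tr}(\Lambda^{-1}C^\top\Gamma^{-1}C)=:\tau .$$

Put $X=|\phi(s,a(Z))^\top Z|$ and $b=\mathbb EX=b_\Lambda(s)$. Almost surely $a(Z)$ lies in the support of $\rho$, so

$$X=|f(a(Z))^\top CZ|\le2\sum_i\lambda_i\,|f(a(Z))^\top v_i|\,|Y_i| .$$

Let $\ell^2=2\log(48d^2)$, and let $\mathcal G$ be the event that $|Y_i|\le\ell\sigma_i$ for all $i$. A union bound gives $\Pr(\mathcal G^c)\le1/12$. By (T3), $\mathbb EX^2\le3b^2$, so Cauchy–Schwarz gives $\mathbb E[X\mathbf 1_{\mathcal G^c}]\le b/2$. Since $a(Z)$ has law $\rho$,

$$\frac b2\le\mathbb E[X\mathbf 1_{\mathcal G}]\le2\ell\sum_i\lambda_i\sigma_i\|v_i\|_\rho\le2\ell\sqrt{K\tau/2}.$$

Hence $b^2\le8\ell^2K\tau$. ∎

## C Reaching Uncertain States

**Lemma 4.** *There are a routine Search$(h,g,\eta)$ and a number $p_1=\mathrm{poly}(d,H,B,\iota)$ with the following property. For $g:\mathcal S\to[0,1]$ and $\eta\ge p_1/T$, the routine plays at most $p_1/\eta$ episodes, all with allowed policies, and returns an allowed policy $\pi$. If some allowed policy has $\mathbb E\,g(s_h)\ge\eta$, then w.h.p. $\mathbb E_\pi g(s_h)\ge\eta/4$.*

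**Proof.** If $h=0$ or $\eta>1$, return any allowed policy. Otherwise proceed as follows.

*The routine.* Consider parameters $\theta=(\kappa,\theta_0,\dots,\theta_{h-1})$ with $\kappa\in[0,1]$ and $\|\theta_j\|_2\le B$. Put $V^\theta_h=\kappa g$, and $V^\theta_j(s)=\max_{a\in\mathcal A_j(s)}\phi_j(s,a)^\top\theta_j$ for $j<h$. Let $\pi^\theta$ be an allowed policy that attains these maxima. The residual of a trajectory is

$$\Delta^\theta=\sum_{j<h}\big(\phi_j(s_j,a_j)^\top\theta_j-V^\theta_{j+1}(s_{j+1})\big),\qquad|\Delta^\theta|\le2HB .$$

Set

$$q=\lceil c_5dH\iota\rceil,\qquad\gamma=\frac1{100HBq},\qquad N=\Big\lceil\frac{c_6dH\iota q}{\gamma\eta}\Big\rceil,\qquad p_1=\frac{2c_6dH\iota q^2}{\gamma}.$$

For $i=1,\dots,q$, do the following.

1. Choose $\theta^i$ to minimize $\max_{l<i}\hat L_l(\theta)$ subject to $\mathbb E_{d_0}V_0^\theta\ge3\eta/4$. An empty maximum is zero. If the constraint is infeasible, return any allowed policy.
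2. Play $\pi^i=\pi^{\theta^i}$ for $N$ episodes.
3. With $\hat{\mathbb E}_i$ the empirical mean over these episodes, set $\hat L_i(\theta)=|\hat{\mathbb E}_i\Delta^\theta|+\gamma\,\hat{\mathbb E}_i(\Delta^\theta)^2$.

Return the $\pi^i$ with the largest $\hat{\mathbb E}_ig(s_h)$. The routine uses $qN\le p_1/\eta\le T$ episodes. Also $\epsilon\le1/T\le\eta/p_1\le\eta/(3100HBq)$.

*A good parameter.* Choose $\kappa$ so that the best allowed value of $\mathbb E\,\kappa g(s_h)$ equals $\eta$. Let $U_j\in[0,1]$ be the corresponding optimal value functions, with $U_h=\kappa g$. Let $\theta^\star$ consist of $\kappa$ and the vectors $\theta_j^\star=\mu_jU_{j+1}$.

Then $|\phi_j^\top\theta_j^\star-P_jU_{j+1}|\le\xi_j$, and hence $|V_j^{\theta^\star}-U_j|\le\xi_j$. So $\theta^\star$ is feasible. Moreover, $\Delta^{\theta^\star}$ is within $2\sum_{j<h}\xi_j(s_j)$ of the martingale sum

$$\sum_{j<h}\big(P_jU_{j+1}(s_j,a_j)-U_{j+1}(s_{j+1})\big).$$

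Under any allowed $\pi$, this sum has second moment at most $\sum_j\mathbb E_\pi U_{j+1}(s_{j+1})\le H\eta$. Using $\xi_j\le2B$, we get

$$|\mathbb E_\pi\Delta^{\theta^\star}|\le2H\epsilon,\qquad\mathbb E_\pi(\Delta^{\theta^\star})^2\le2H\eta+16H^2B\epsilon .$$

So the population version $L_i$ of $\hat L_i$ satisfies $L_i(\theta^\star)\le2\gamma H\eta+10H\epsilon$.

*Concentration.* Both $\Delta^\theta$ and $\gamma(\Delta^\theta)^2$ are bounded by $1/\gamma$ and have second moment at most $\mathbb E(\Delta^\theta)^2$. Both are $O(H)$-Lipschitz in $\theta$. Apply Bernstein's inequality on a $1/(HN)$-net of parameters, whose log-cardinality is $O(dH\iota)$. By the AM–GM inequality, w.h.p., for all $i$ and $\theta$,

$$|\hat L_i(\theta)-L_i(\theta)|\le\tfrac12L_i(\theta)+\zeta,\qquad\zeta=O\Big(\frac{dH\iota}{\gamma N}\Big)\le\frac\eta{400q}.$$

By the choice of $\theta^i$, it follows that $L_l(\theta^i)\le6\gamma H\eta+30H\epsilon+4\zeta$ for all $l<i$.

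*Progress.* Stack the vectors $x_l=(\mathbb E_{\pi^l}\phi_j)_{j<h}$ and $y_i=(\theta^i_j-\mu_jV^{\theta^i}_{j+1})_{j<h}$. They satisfy

$$\|x_l\|_2^2\le H,\qquad\|y_i\|_2^2\le4HB^4,\qquad|\mathbb E_{\pi^l}\Delta^{\theta^i}-x_l^\top y_i|\le HB\epsilon .$$

Therefore $|x_l^\top y_i|\le\eta/(10q)$ for $l<i$. Let $\lambda=\eta^2/(400HB^4)$ and $\Sigma_i=\lambda I+\sum_{l<i}x_lx_l^\top$. Then $\|y_i\|^2_{\Sigma_i}\le\eta^2/50$.

If $\|x_i\|_{\Sigma_i^{-1}}>1$ for every $i$, then the determinant doubles at each step, so $2^q\le(1+qH/\lambda)^{dH}$. This is false for large $c_5$. Hence some $i$ has $|x_i^\top y_i|\le\eta/7$. Under $\pi^i$ the residual $\Delta^{\theta^i}$ telescopes, which gives

$$\mathbb E_{\pi^i}g(s_h)\ge\mathbb E_{d_0}V_0^{\theta^i}-\mathbb E_{\pi^i}\Delta^{\theta^i}\ge\tfrac34\eta-\tfrac17\eta-HB\epsilon\ge\eta/2 .$$

Since $N\ge c_6\iota/\eta$, Chernoff bounds show that w.h.p. the returned policy has value at least $\eta/4$. ∎

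## D Analysis of Collect

We drop the index $h$ where possible.

**Budget.** A completed phase has $\operatorname{tr}(\bar\Lambda^{-1}(\Lambda-\bar\Lambda))\ge1$, so it at least doubles $\det\Lambda$. Also $\|M_t\|\le\frac dK\|C_t\|^2\le d^2$. Hence there are at most $J$ phases, and

$$\omega_t\tau_t\le d^{-4},\qquad\sum_t\omega_t\tau_t\le2J.\tag{2}$$

Search uses at most $Jp_1/\eta_n\le n$ episodes in total, and calibration uses at most $n$. So $3n$ episodes suffice.

**Lemma 5 (Calibration).** *W.h.p., the following hold.*

1. *Every main episode with $u(s_t)\le u_0$ has $\Gamma_t\preceq\widehat\Gamma_t\preceq3\Gamma_t$.*
2. *In every phase, $\Pr_\pi(u(s_h)>u_0)\le\eta_n/8$.*

**Proof.** Given the policy of a phase, its main states can be drawn in advance, independently of its calibration data. So fix a state $s$, and condition on the calibration pairs $(s_i,a_i)$.

Fix a matrix entry, and let $F_a(s')$ be that entry of $v(a,s')v(a,s')^\top$. By (1), $|F_a|\le K$. The weights $k_{a,i}=\phi(s,a)^\top G^{-1}\phi_i$ satisfy

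$$\sum_ik_{a,i}^2\le\|\phi(s,a)\|_{G^{-1}}^2,\qquad\sum_ik_{a,i}\phi_i=(I-G^{-1})\phi(s,a).$$

By Hoeffding's inequality, $\mathbb E_{a\sim\rho}\sum_ik_{a,i}F_a(s'_i)$ is w.h.p. within $O(Ku(s)\sqrt\iota)$ of its mean. To bound the bias, replace $P$ by $\phi^\top\mu$ at the calibration pairs and at $s$. This shows that the mean differs from $\mathbb E_{a\sim\rho}(PF_a)(s,a)$ by at most

$$Ku(s)\sum_i\xi(s_i)+KBu(s)+K\xi(s).$$

On $\mathcal E$, and when $u(s)\le u_0$, the total error in the entry is thus at most $K/d^2$. So $\|\widehat\Gamma-\Gamma-\frac KdI\|\le K/d$. Since $\Gamma\succeq\frac KdI$, this proves the first claim.

For the second, let $G_i\preceq G$ be the regularized Gram matrix before the $i$-th calibration episode. By (T4) and the elliptical potential bound $\sum_i\|\phi_i\|^2_{G_i^{-1}}\le2\log\det G$,

$$\lfloor n/J\rfloor\,\mathbb E_\pi u(s_h)^2\le\sum_i\mathbb E\big[\|\phi_i\|^2_{G_i^{-1}}\mid\text{past}\big]\lesssim d\iota .$$

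Markov's inequality gives $\Pr_\pi(u(s_h)>u_0)\lesssim dJ\iota/(nu_0^2)$. This is at most $p_0/(8n)$ for large $c_3$. ∎

**Proof of Lemma 2.** Work on the events of Lemmas 4 and 5, and on the event of (T4) for

$$X_t=\min\{1,b_{\bar\Lambda}(s_t)\}\,\mathbf 1\{u(s_t)\le u_0\},$$

where $\bar\Lambda$ and $u$ belong to the phase of episode $t$. Suppose the conclusion fails for the final $\Lambda$.

Every phase has $\bar\Lambda\preceq\Lambda$. So $N(0,\bar\Lambda^{-1})$ is $N(0,\Lambda^{-1})$ plus independent centered noise, and Jensen's inequality gives $b_{\bar\Lambda}\ge b_\Lambda$. The hypothesis of Lemma 4 therefore held in every phase. Hence $\mathbb E[X_t\mid\text{past}]\ge\eta_n/4-\eta_n/8$, and

$$\sum_tX_t\ge n\eta_n/16-O(\iota).$$

Now consider the episodes with $u(s_t)\le u_0$. By Lemma 5, none of them is discarded in step 3. By (2), at most $2Jd^4$ of them have $\omega_t<1$. For the others, Lemma 1 and $\Gamma_t^{-1}\preceq3\widehat\Gamma_t^{-1}$ give $X_t^2\lesssim K\iota\,\omega_t\tau_t$. By Cauchy–Schwarz and (2),

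$$\sum_tX_t\le2Jd^4+O\big(\iota\sqrt{dKn}\big).$$

The two bounds contradict each other for large $c_3$ and $c_4$. ∎

The proof of Lemma 3 uses a routine chaining bound.

**Lemma 6.** *Let $Y$ be a sum of independent centered vectors in $\mathbb R^d$, each of norm at most $2/d$, with $\operatorname{Cov}Y\preceq I$. Let $\mathcal T$ and $W$ be as in (T3). For $u\ge1$, with probability at least $1-e^{-u}$,*

$$\max_{x\in\mathcal T}|x^\top Y|\lesssim W(\log(2d)+u).$$

**Proof.** We may assume that $R=\max_{x\in\mathcal T}\|x\|_2>0$. Let $r_j=2^{-j}R$ and $\mathcal T_0=\{0\}$. For $j\ge1$, let $\mathcal T_j$ be a maximal $r_j$-separated subset of $\mathcal T$. By (T3) and a volume bound,

$$\log|\mathcal T_j|\lesssim L_j:=\min\{W^2/r_j^2,\ dj\}.$$

Each $x\in\mathcal T$ is a finite sum of links $x_j-x_{j-1}$, with $x_j\in\mathcal T_j$ and length at most $3r_j$. Put $u_j=L_j+j+u$. By Bernstein's inequality and a union bound, with probability at least $1-e^{-u}$ every such link satisfies

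$$|(x_j-x_{j-1})^\top Y|\lesssim r_j\big(\sqrt{u_j}+u_j/d\big).$$

Finally, $\sum_jr_j\sqrt{L_j}\le\sum_j\min\{W,2^{-j}R\sqrt{dj}\}\lesssim W\log(2d)$. The remaining terms sum to $O(Ru)=O(Wu)$. ∎

**Proof of Lemma 3.** Rescale $V$ to $[0,1]$, and let $w=\mu V$. Condition on the whole call, except for the part of each main episode from the draw of $a_t$ onward. Collect never uses these parts in its decisions. So $\Lambda$ and the functions $z_t$ are now fixed, and the pairs $(a_t,s_t')$ are independent, with $a_t\sim\rho_t$ and $s'_t\sim P(\cdot\mid s_t,a_t)$.

The conditioning determines whether Lemma 5 holds and whether $\sum_t\xi(s_t)\le1$. Both hold w.h.p., so assume them.

*Range and variance.* By (1), $\|v_t\|_2^2\le dK$. Together with (2), this gives, for every $(a,s')$ and every $t$ with $\omega_t>0$,

$$\|\Lambda^{-1/2}z_t(a,s')\|_2^2\le\omega_t^2\operatorname{tr}(\Lambda^{-1}M_t)\,\|v_t(a,s')\|^2_{\widehat\Gamma_t^{-1}}\le d^{-4}\cdot d^2=d^{-2}.\tag{3}$$

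Since $\mathbb Ev_tv_t^\top\preceq\widehat\Gamma_t$, we also have $\sum_t\mathbb Ez_tz_t^\top\preceq\sum_t\omega_t^2M_t\preceq\Lambda$.

*Bias.* Applying (1) with $u=\mu(s')$ gives

$$\sum_{a,s'}\rho_t(a)\,\phi(s_t,a)^\top\mu(s')\,z_t(a,s')V(s')=\omega_tM_tw .$$

By (3), it follows that $\|\Lambda^{-1/2}(\mathbb E[z_tV(s_t')]-\omega_tM_tw)\|_2\le\xi(s_t)$. Moreover, $\sum_t\omega_tM_t=\Lambda-B^{-2}I$ and $B^{-2}\|\Lambda^{-1/2}w\|_2\le1$. Therefore

$$\Lambda^{1/2}(\hat w(V)-w)=Y+y_0,$$

where $\|y_0\|_2\le2$ and $Y$ satisfies the hypotheses of Lemma 6.

*One state.* Apply Lemma 6 to $\mathcal T=\{\Lambda^{-1/2}\phi(s,a):a\in\mathcal A(s)\}$, for which $W=b_\Lambda(s)$. By (T3), the vector $y_0$ contributes $O(W)$. So for large $c_2$, each fixed state is inaccurate with probability at most $e^{-c\iota}$.

*All policies.* We use the coverability of low-rank MDPs (Xie et al., 2023). The laws of $s_h$ under all policies form a compact subset of a space of dimension at most $d$. So there are at most $d$ of them such that every other is a combination of these with coefficients in $[-1,1]$ (Awerbuch and Kleinberg, 2008). Their sum $\nu$ dominates all the laws and has mass at most $d$. By Markov's inequality, the inaccurate states have $\nu$-mass above $1/T$ with probability at most $dTe^{-c\iota}$. ∎

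## E Proof of Main Theorems

**Proof of Theorem 2.** Fix a completed epoch with parameter $n$, and condition on the earlier epochs. Let $Q_h,V_h$ be the optimal value functions over the policies allowed at its start.

The functions $V^\pm_{h+1}$ depend only on the calls for steps after $h$, which are independent of the call for step $h$. So Lemma 3 applies to both. Define

$$e_h(s)=H\xi_h(s)+H\,\mathbf 1\{s\text{ is inaccurate for }V^+_{h+1}\text{ or }V^-_{h+1}\},\qquad g_h=e_h+\min\{2\beta_h,H\}.$$

By Lemmas 2 and 3, every allowed policy satisfies

$$\mathbb E_\pi e_h(s_h)\le3H/T,\qquad\mathbb E_\pi g_h(s_h)\lesssim H\iota\eta_n.\tag{4}$$

*Value bounds.* Clipping is monotone and 1-Lipschitz, and has range $[0,H]$. So for all states and allowed actions,

$$-e_h\le\pm\big(Q_h^\pm-\mathrm{cl}(r_h+P_hV_{h+1}^\pm)\big)\le g_h .$$

Let $U_h(s)$ be the maximum, over allowed policies, of $\mathbb E[\sum_{j\ge h}e_j(s_j)\mid s_h=s]$. Define $D_h\ge U_h$ in the same way from the functions $g_j$. Since $Q_h=\mathrm{cl}(r_h+P_hV_{h+1})$, backward induction gives

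$$-U_h(s)\le\pm\big(Q^\pm_h(s,a)-Q_h(s,a)\big)\le D_h(s).$$

*Every surviving action is nearly optimal.* We have $V_h^-\ge V_h-D_h$. If $Q_h^+(s,a)\ge V_h^-(s)$, then $Q_h(s,a)\ge V_h(s)-2D_h(s)$. The retained maximizer $a^-$ of $Q^-_h$ satisfies the same bound, because $Q_h(s,a^-)\ge V_h^-(s)-U_h(s)$.

*Some surviving action is much closer to optimal.* If an optimal action $a^\star$ is removed, then

$$Q_h(s,a^-)\ge V^-_h(s)-U_h(s)>Q^+_h(s,a^\star)-U_h(s)\ge V_h(s)-2U_h(s).$$

*Summing up.* Any allowed policy satisfies

$$\mathbb E_{d_0}V_0-V^\pi=\sum_h\mathbb E_\pi[V_h(s_h)-Q_h(s_h,a_h)].$$

By (4), $\mathbb E_\pi U_h(s_h)\le3H^2/T$ and $\mathbb E_\pi D_h(s_h)\lesssim H^2\iota\eta_n$. So the epoch lowers the best allowed value by at most $6H^3/T$, and every surviving policy is within $O(H^3\iota\eta_n)$ of the previous best value.

There are $O(\iota)$ epochs, and $\eta_n\ge1/T$. Hence every policy played in the next epoch is $O(H^3\iota\eta_n)$-optimal in the original MDP. That epoch has at most $6Hn$ episodes, so its regret is

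$$O\big(H^4\iota^2\sqrt{dKn}+H^4\iota p_0\big).$$

The first epoch costs at most $3H^2p_0$. Summing over the geometric sequence of values $n\le T/H$ gives $O(H^{3.5}\iota^2\sqrt{dKT}+H^4\iota^2p_0)$. ∎

**Proof of Theorem 1.** Apply Fact 1 with failure probability $\delta/2$ and $\epsilon=\delta/(8d^2HT)$. By construction, $\tilde\mu_h(s')\in E_h(s')$. The supremum in Fact 1 includes policies that take the worst action at step $h$, so it bounds $\mathbb E_\pi\xi_h(s_h)$. Splitting each $\alpha_{k;h}V$ into its positive and negative parts gives $\|\tilde\mu_hV\|_2\le2\bar\alpha\sqrt d\,\|V\|_\infty$.

We thus have a $(\min\{K,d\},2\bar\alpha\sqrt d,\epsilon)$-subspace model. Apply Theorem 2 with $\delta/2$. ∎

## F Proofs of the Lower Bounds

We use the standard hypercube argument (see Lattimore and Szepesvári, 2020, Chapter 24), with contexts added.

**Lemma 7.** *Let $T\ge mk^2$, $\Delta=\frac18\sqrt{m/T}$ and $\theta\in\{\pm1\}^{m\times k}$. In each round, a learner sees a uniform context $j\in[m]$, plays $a\in\{\pm1\}^k$, and observes $y\in\{\pm1\}$ with mean $\Delta\theta_j^\top a$. Its reward is $(1+y)/2$. For every learner, some $\theta$ gives expected regret at least $\frac3{64}k\sqrt{mT}$.*

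**Proof.** The regret of a round is $\Delta\sum_l\mathbf 1\{a_l\ne\theta_{j,l}\}$. Let $\theta'$ differ from $\theta$ only in entry $(j,l)$. The two reward probabilities differ only in context $j$, where they differ by $\Delta$. They lie in $[1/4,3/4]$, since $k\Delta\le1/8$.

The KL divergence between the two laws of the history is therefore at most $6\Delta^2T/m=6/64$. By Pinsker's inequality, their total variation distance is at most $1/4$. Each new context is independent of the history, so in every round $t$,

$$\Pr\nolimits_\theta(j_t=j,\ a_{t,l}\ne\theta_{j,l})+\Pr\nolimits_{\theta'}(j_t=j,\ a_{t,l}\ne\theta'_{j,l})\ge\frac3{4m}.$$

Averaging over $\theta$ and summing over $t,j,l$ gives regret at least $\frac38\Delta kT$. ∎

**Common setup.** Let $H=2$ and $d=m(k+1)$. The initial state $j$ is uniform on $[m]$, and the actions are $\{\pm1\}^k$. The second state records $j$ and a sign $y$. The only reward is $(1+y)/2$, paid at the second step, after which all tasks move to a fixed terminal state. At both steps, the features are

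$$\phi^\star(j,a)=\tfrac1{\sqrt2}\,e_j\otimes(1,a/\sqrt k).$$

They have norm 1, and the uniform policy has second moment at least $I/(2d)$. Since the features span $\mathbb R^d$, a point-wise span relation between kernels implies the same relation between embeddings.

Any kernel that is affine in $a$ for each $j$ is linear in $\phi^\star$, and it obeys the normalization of Assumption 1. To see this, let $g:\mathcal S\to[0,1]$, and write block $j$ of $\mu g$ as $(\sqrt2\,p,\sqrt{2k}\,x)$. Then $p+x^\top a\in[0,1]$ for all $a$, so $\|x\|_1\le\min\{p,1-p\}$. The squared norm of the block is thus at most $\max\{2,(k+1)/2\}\le k+1$.

The sources below do not depend on $\theta$, so we may take $\Phi$ and $\Upsilon_k$ to contain only the true maps.

*Family I has $k+1$ sources.* The next states are $(j,y)$. Source $0$ gives each sign probability $1/2$, and source $l\in[k]$ gives it probability $(1+ya_l)/2$. Use the coefficients

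$$\alpha_l(j,y)=\Delta\theta_{j,l},\qquad\alpha_0(j,y)=1-\Delta\sum_l\theta_{j,l}.$$

The target gives $(j,y)$ probability $(1+y\Delta\theta_j^\top a)/2$. Since $1+2k\Delta\le2$, we may take $\bar\alpha=2$.

*Family II has one source.* The next states are $(j,l,b,y)$ with $l\in[k]$ and $b\in\{\pm1\}$. The source gives such a state probability $(1+ba_l)/(4k)$, and its coefficient is $1+k\Delta\theta_{j,l}\,b\,y\in[0,2]$. Summing over $y$ shows that the target is a probability kernel. Under it, $y$ has mean $\Delta\theta_j^\top a$.

**Proof of Theorem 3.** For $K\ge2$, take Family I with $k=K-1$ and $m=d/K$. The target is exactly the problem of Lemma 7, and $k\sqrt{mT}\ge\frac12\sqrt{dKT}$.

For $K=1$, take Family II with $k=1$ and $m=d/2$. Then $l=1$ and $b=a$ always, so the next state reveals nothing beyond $y$. Lemma 7 gives regret $\Omega(\sqrt{dT})$. ∎

**Proof of Theorem 4.** Take Family II with $m=1$ and $k=d-1$. Since $V^\star_1(s_1)=(1+y)/2$, the learner has exactly the feedback of Lemma 7. Its expected regret is therefore at least $\frac3{64}(d-1)\sqrt T$ on some target. ∎
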